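# Training Fluctuations of Wide ReLU Networks: A Time-Free Bound That Must Be Doubly Exponential

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uncertainty estimator TULiP rests on a bound for the effect of a function-space perturbation on linearized training. That bound grows exponentially with the training time, and it assumes that the perturbed and unperturbed networks nearly agree on the training set. We ask what remains when both features are removed. Consider an infinitely wide ReLU network with biases, trained on $N$ inputs in the unit ball with a twice continuously differentiable convex scalar loss, or with softmax cross-entropy. We bound the amplification of the perturbation independently of the time, the inputs, their dimension, the labels and the mini-batch schedule. For one output the bound is $2^{O(N2^N)}$. The double exponential is necessary: amplification approaching $2^{2^{N-4}}$ occurs with adversarial mini-batches, and $2^{2^{N/2-4}}$ with full-batch training on a specially built convex loss. For full-batch logistic loss started from large logits, we obtain amplification approaching $2^{N/8}$ while both networks reach arbitrarily small training loss.

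## 1 Introduction

A prediction that changes when training is slightly disturbed should not be trusted. Zhang, Wu, Wada and Kanamori [1] turn this principle into TULiP, a detector of out-of-distribution inputs. They add a function of size at most $\alpha$ to a linearized network at time $t_s$, continue training until time $T$, and compare the result $\hat f_T$ with the undisturbed network $f_T$. For a training set $X$, they prove

$$\|f_T(z)-\hat f_T(z)\|\le C\inf_{x\in X}\|\nabla_\theta f(z)-\nabla_\theta f(x)\|_{\mathrm F}+2\alpha+\beta. \tag{1}$$

Here $C/\alpha$ is exponential in $T-t_s$, and $\beta$ is an assumed bound on the disagreement over $X$ (their assumption A4).

Both quantities are awkward for classifiers. Training is long, and a small cross-entropy does not determine the logits, so it gives no control of $\beta$. One would prefer an inequality $\|f_T(z)-\hat f_T(z)\|\le A\alpha$ that involves neither $T$ nor $\beta$, and that survives near-duplicate inputs.

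We determine the order of the best such $A$ for infinitely wide ReLU networks with biases and inputs in the unit ball. There are three contributions:

1. For convex scalar losses and for softmax cross-entropy, we prove that $A\le 2^{O(n2^n)}$, where $n$ is the number $N$ of inputs times the number of outputs.
2. For one output, we show that the best constant satisfies $\log_2\log_2A=N+O(\log N)$ when mini-batch schedules are allowed. In the full-batch model of [1], the worst case over convex losses still has $\log_2\log_2A=\Theta(N)$.
3. For full-batch logistic loss with unrestricted initial logits, we show that $\beta/\alpha$ can be exponential in $N$ at arbitrarily small training loss.

Sec. 2 reviews earlier work, Sec. 3 states the results, and Sec. 4 describes the examples. Complete proofs are in Appendix A.

## 2 Related Works

**Stability of Training.** Gradient flow on a convex loss does not expand distances between parameter vectors, a fact whose discrete version underlies [2]. Mirror descent, in contrast, can be exponentially sensitive to its initialization [3]. If the Gram matrix of the Neural Tangent Kernel (NTK) [4,5] is invertible, a function-space perturbation can be absorbed into the parameters. This gives a time-free bound of order $\alpha\sqrt{N/\lambda_{\min}}$, which diverges when two inputs approach each other. Our bound involves no eigenvalue.

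**Successive Projections.** Arbitrary sequences of projections onto finitely many affine hyperplanes have bounded orbits [6], and quantitative bounds for related iterations appear in [7]. The same geometry underlies the Lipschitz continuity of polyhedral stop operators [8,9]. From that literature we borrow the idea of a Lyapunov function that is a maximum of shifted squared distances to subspaces. The constants in these results depend on the angles between the hyperplanes, and here those angles can be arbitrarily small. The new ingredient is a choice of subspaces and shifts that works at all length scales simultaneously. Training on a sequence of subsets is treated as a product of projections in [10].

**Kernel Interpolation and Charge Pumps.** The sup norm of a single interpolation operator is its Lebesgue constant. It is bounded for certain Sobolev kernels on quasi-uniform nodes [11], and it equals one for Brownian bridge kernels on an interval [12]. We study products of many complementary operators, which behave very differently even on an interval. Our examples imitate switched-capacitor voltage multipliers, whose ideal two-phase versions have gain bounded by Fibonacci numbers [13]. We obtain doubly exponential gain by using the same multiplier twice.

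## 3 Theoretical Framework

### 3.1 Preliminaries: Linearized Training of ReLU Networks

Fix a depth $D\ge1$ and a bias scale $b>0$. Put $\Sigma_0(x,x')=\Theta_0(x,x')=x^\top x'+b^2$. Given $\Sigma_l$, let $m_l=\sqrt{\Sigma_l(x,x)\Sigma_l(x',x')}$ and $\vartheta_l=\arccos(\Sigma_l/m_l)$, and define

$$\Sigma_{l+1}=\frac{m_l}{\pi}\big(\sin\vartheta_l+(\pi-\vartheta_l)\cos\vartheta_l\big)+b^2,\qquad \Theta_{l+1}=\Big(1-\frac{\vartheta_l}{\pi}\Big)\Theta_l+\Sigma_{l+1}. \tag{2}$$

With $\Theta=\Theta_D$, the infinite-width NTK of a fully connected ReLU network with $o$ outputs is $\Theta I_o$ [4,5]. All the kernels $\Sigma_l$ and $\Theta_l$ are positive semidefinite. If $\mathcal G_l$ is the centered Gaussian process with covariance $\Sigma_l$, then

$$1-\vartheta_l(x,x')/\pi=2\Pr[\mathcal G_l(x)>0,\ \mathcal G_l(x')>0]. \tag{3}$$

Given distinct inputs $X=\{x_1,\dots,x_N\}$ with labels $y_i$, the network follows

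$$\partial_tf_t(x)=-\sum_{i=1}^N\omega_i(t)\,\Theta(x,x_i)\,\ell'(f_t(x_i);y_i). \tag{4}$$

The weights $\omega_i\ge0$ are piecewise continuous. They encode the learning rate and the mini-batch schedule. *Full-batch* training means $\omega_i\equiv1/N$, which is the model of [1] after rescaling time. As in [1], we consider solutions that exist on $[0,T]$.

**Notations.** We write $\|\cdot\|$ for Euclidean and Hilbert norms, $\|\cdot\|_\infty$ for the sup norm, and $[k]=\{1,\dots,k\}$. We fix a feature map $\phi$ with $\Theta(x,x')=\langle\phi(x),\phi(x')\rangle$.

### 3.2 Modeling Amplification

We measure time from the moment of the perturbation. Thus $f_0$ is an arbitrary function and $\hat f_0=f_0+\Delta f$. Both networks follow Eq. 4 with the same data and weights. The *amplification* at $z$ is $\|f_T(z)-\hat f_T(z)\|/\alpha$.

### 3.3 Bounding Fluctuations at All Times

We use three assumptions.

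- **B1. (Network)** The kernel is given by Eq. 2, and all inputs lie in the unit ball of $\mathbb R^d$.
- **B2. (Curvature)** Each $\ell(\cdot;y)$ is $C^2$, and its Hessian $\mathbf S$ satisfies $\mathbf S_{cc}\ge\sum_{c'\ne c}|\mathbf S_{cc'}|$ for all $c$.
- **B3. (Perturbation)** $\|\Delta f(x)\|\le\alpha$ for all $x$.

For $o=1$, B2 is convexity. It also holds for softmax cross-entropy, whose Hessian is $\operatorname{diag}(p)-pp^\top$ for a probability vector $p$.

**Theorem 1.** *Under B1–B3, with $n=No$, every time $T$ and every test point $z$ in the unit ball satisfy*

$$\|f_T(z)-\hat f_T(z)\|\le 2^{Cn2^n}\alpha,$$

*where $C$ depends only on $D$ and $b$.*

*Proof.* The parameter difference is always attracted to hyperplanes from a fixed finite list. In a basis taken from a minimum spanning tree of $X$, their normals have integer coordinates. Sec. A.2 uses this to build an invariant convex set on which all outputs are bounded. ∎

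**Theorem 2.** *Fix any $D\ge1$, $b>0$, $d\ge2$ and $0<\rho\le1$, and let $o=1$. Consider the following three cases.*

- *(a) $N\ge4$ and $G<2^{2^{N-4}}$. Training uses a suitable mini-batch schedule and $f_0=0$. The loss is the squared loss with target $0$, or binary cross-entropy with soft target $1/2$.*
- *(b) $N\ge8$ is even and $G<2^{2^{N/2-4}}$. Training is full-batch and $|f_0|\le1$. The loss is $\varphi(yf)$ with $y=\pm1$, for a suitable smooth $\varphi\ge0$ with $-1\le\varphi'\le0$ and $0\le\varphi''\le1$.*
- *(c) $N$ is a positive multiple of $8$ and $G<2^{N/8}$. Training is full-batch, and the loss is $\log(1+e^{-yf})$ with $y=\pm1$.*

*In each case there are $N$ training inputs and a test point $z$ of norm at most $\rho$, labels, an initial function $f_0$, a time $T$, and a continuous $\Delta$ with $|\Delta|\le1$, such that $\Delta f=\alpha\Delta$ gives*

$$|f_T(z)-\hat f_T(z)|>G\alpha$$

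*for all sufficiently small $\alpha>0$. The same inequality holds at one of the training inputs. In case (c), both final training losses can be made smaller than any prescribed positive number.*

*Proof.* The construction is described in Sec. 4 and verified in Secs. A.3 and A.4. ∎

Fix $D$, $b$ and $d\ge2$. Let $A(N)$ be the supremum of the amplification under B1–B3, for one output and at most $N$ inputs. Let $A_{\rm full}(N)$ be the same supremum over full-batch training. For $N\ge8$, the two theorems give

$$N-4\le\log_2\log_2A(N)\le N+\log_2N+O(1),$$

$$\lfloor N/2\rfloor-4\le\log_2\log_2A_{\rm full}(N)\le N+\log_2N+O(1).$$

The examples are consistent with Eq. 1, because they force $\beta>G\alpha$. They measure the cost of dropping A4. They say nothing about training runs already known to have $\beta$ comparable to $\alpha$.

**Role of the Assumptions.** Theorem 1 fails for general kernels, even when $N=2$. Take the kernel $xx'+1$, the squared loss, the inputs $\pm h$, and $\Delta f(\pm h)=\pm\alpha$. The limiting fluctuation at $z=1$ is at least $\alpha/h-\alpha$.

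It also fails for general convex losses with two outputs. Take $\ell(f;y)=\frac12\langle y,f\rangle^2$ and two inputs with labels $(1,\pm\epsilon)$ and perturbations $(\pm\alpha,0)$. Train to convergence, and then let the inputs approach each other. The second output moves by an amount tending to $\alpha/\epsilon$.

## 4 Construction

### 4.1 Repeated Subtraction of Interpolants

For a finite nonempty $S\subset[0,1]$, let $I_Su$ be the piecewise linear interpolant of $u$ on $S$, continued as a constant on either side. Put $P_Su=u-I_Su$. On a short segment through the origin, long training on the points of $S$ acts on a small perturbation approximately as $P_S$. Each $P_S$ has norm at most $2$, but products can be far larger.

**Proposition 1.** *In each case below there are sets $S_1,\dots,S_J\subset[0,1]$, whose union contains $1$, and a continuous $u$ with $|u|\le1$, such that $|(P_{S_J}\cdots P_{S_1}u)(1)|>G$.*

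- *(i) $N\ge4$, $G<2^{2^{N-4}}$, and the union of the sets has $N$ points.*
- *(ii) $r\ge1$, $G<2^r$, $J=2r$, and each set has two points.*

*Proof.* For (i), suppose that some sequence of operations multiplies a given value by $G$. Repeating it many times transfers its output to one additional point near $0$. Running it once more, with that point as the source, gives gain nearly $G^2$. For (ii), two operations suffice to double a difference of values. Sec. A.3 gives the details. ∎

### 4.2 Mini-Batches Inside Full-Batch Training

A sample acts on a small perturbation in proportion to the curvature of the loss at its current margin. We replace each point of the segment by two nearby mirror images with opposite labels. Their common margin increases slowly and serves as a clock. A specially built loss can then switch the pair on and off as often as we like, which gives Theorem 2(b). The logistic loss switches each pair on once, which is enough for Proposition 1(ii) and gives Theorem 2(c).

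## 5 Conclusion

For infinitely wide ReLU networks and the losses in B2, the training time and the convergence assumption can both be removed from the fluctuation bound behind TULiP. The best remaining constant is doubly exponential in the sample size.

These are worst-case statements. The examples use tightly clustered inputs, very long training and small perturbations. The logistic example also starts from large logits of the wrong sign. For full-batch logistic loss, our bounds leave a gap between one and two exponentials, and we prove no exponential lower bound from bounded initial logits.

## Appendix A. Proofs

### A.1 Basic Properties of the Kernel

**Lemma 1.** *The following hold on the unit ball, with constants depending only on $D$ and $b$.*

- *(K1) $|\Theta(x,z)|\le C$ and $|\Theta(x,z)-\Theta(x',z)|\le C\|x-x'\|$.*
- *(K2) Let $Y\subseteq X$ and $0<h\le2$. If every point of $Y$ is at distance at least $h$ from every point of $X\setminus Y$, then for all real $c_i$,*
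$$\Big\|\sum_ic_i\phi(x_i)\Big\|^2\ge(2N)^{-C}\,h\,\Big(\sum_{x_i\in Y}c_i\Big)^2.$$
- *(K3) There is $\lambda>0$ such that $\Theta(x,x')=\Theta(0,0)-\lambda\|x-x'\|+O(\varrho^2)$ for $\|x\|,\|x'\|\le\varrho$.*
- *(K4) $\Theta$ depends only on $\|x\|$, $\|x'\|$ and $x^\top x'$. For fixed norms less than $b$, it is strictly increasing in $x^\top x'$.*

*Proof.* Let $\Phi_l$ be a feature map for $\Sigma_l$, so that $\|\Phi_l(x)\|^2=\|x\|^2+(l+1)b^2$. Put $\delta_l=\|\Phi_l(x)-\Phi_l(x')\|$. Then $\delta_0=\|x-x'\|$, and

$$\delta_{l+1}^2=\delta_l^2-\frac{2m_l}{\pi}(\sin\vartheta_l-\vartheta_l\cos\vartheta_l),\qquad \delta_l^2=\big(\|\Phi_l(x)\|-\|\Phi_l(x')\|\big)^2+4m_l\sin^2\frac{\vartheta_l}{2}. \tag{5}$$

On $[0,\pi]$ we have $0\le\sin\vartheta-\vartheta\cos\vartheta\le\vartheta^3/3$. Hence $\delta_l\le\|x-x'\|$ and $\vartheta_l\le\pi\|x-x'\|/(2b)$. Angles satisfy the triangle inequality, so $\Sigma_l$ and $\vartheta_l$ are bounded and Lipschitz in each argument. Eq. 2 now gives (K1).

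In the ball of radius $\varrho$, the first identity in Eq. 5 gives $\delta_l^2=\|x-x'\|^2(1+O(\varrho))$. The difference of norms in the second identity is $O(\varrho\|x-x'\|)$. Therefore

$$\vartheta_l=\frac{\|x-x'\|}{b\sqrt{l+1}}+O(\varrho^2),\qquad \Sigma_l=(l+1)b^2+O(\varrho^2).$$

Substituting in Eq. 2 proves (K3). For (K4), induction shows that $\Sigma_l$, $1-\vartheta_l/\pi$ and $\Theta_l$ are all positive and strictly increasing in $x^\top x'$.

It remains to prove (K2). By Eq. 3 and Jensen's inequality, $1-\vartheta_l/\pi$ dominates the constant kernel $1/2$ in the semidefinite order. The Schur product theorem then gives $\Theta\succeq2^{1-D}b^2(1-\vartheta_0/\pi)$. For independent $\xi\sim\mathcal N(0,I_d)$ and $\tau\sim\mathcal N(0,b^2)$, this reads

$$\Big\|\sum_ic_i\phi(x_i)\Big\|^2\ge2^{2-D}b^2\,\mathbb E\,\Psi(\tau)^2,\qquad \Psi(\tau)=\sum_ic_i\mathbf 1\{\xi^\top x_i>\tau\}.$$

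Let $R_0=\sqrt{2\ln(8N)}$. By union bounds, each of the following events has probability at least $3/4$:

- $|\xi^\top x_i|\le R_0$ for all $i$;
- $|\xi^\top(x-x')|\ge h/N^2$ for all $x\in Y$ and $x'\in X\setminus Y$.

Fix $\xi$ in both events. The sorted projections form at most $N$ runs, alternately from $Y$ and from its complement. Immediately to the left of each run there is an open interval of length $h/N^2$ on which $\Psi$ is constant. The sum $q=\sum_{x_i\in Y}c_i$ is a signed sum of these constants, each used at most once. So $|\Psi|\ge|q|/N$ on one of the intervals. That interval lies in $[-R_0-2,R_0]$, where the density of $\tau$ is at least $(2N)^{-C'}$. This proves (K2). ∎

Taking $Y$ to be a singleton shows that Gram matrices of distinct points are invertible.

### A.2 Proof of Theorem 1

**Step 1: A linear equation.** We have $\hat f_t(x)-f_t(x)=\Delta f(x)+w_t(x)$, where $w_0=0$ and

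$$w_t\in E:=\operatorname{span}\{\phi(x_i)\}\otimes\mathbb R^o.$$

Here $w(x)$ is defined by $\langle v,w(x)\rangle=\langle\phi(x)\otimes v,w\rangle$.

The difference of the loss gradients at $x_i$ equals $\mathbf S_i(t)(\hat f_t-f_t)(x_i)$, where $\mathbf S_i(t)$ is the Hessian averaged over a segment. Let $\mathbf 1_c$ denote the standard basis of $\mathbb R^o$. By B2, $\mathbf S_i(t)$ is a nonnegative combination of matrices $vv^\top$ with $v=\mathbf 1_c$ or $v=\mathbf 1_c\pm\mathbf 1_{c'}$, $c\ne c'$. Hence

$$\dot w_t=-\sum_{a\in\mathcal A}d_a(t)\big(\langle a,w_t\rangle+\zeta_a\big)a,\qquad d_a\ge0,\quad|\zeta_a|\le2\alpha, \tag{6}$$

where $\mathcal A$ consists of the corresponding vectors $a=\phi(x_i)\otimes v$, and $\zeta_a=\langle v,\Delta f(x_i)\rangle$.

**Step 2: A basis ordered by scale.** Choose a root in a Euclidean minimum spanning tree of $X$. To each edge attach the vector $\phi(\text{child})-\phi(\text{parent})$, with scale equal to the length of the edge. To the root attach $\phi(\text{root})$, with scale $2$. Tensor these vectors with the $\mathbf 1_c$.

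This gives a basis $e_1,\dots,e_n$ of $E$, which we order so that the scales satisfy $h_1\le\dots\le h_n$. All coordinates below refer to this basis. Every $a\in\mathcal A$ has coordinates in $\{0,\pm1\}$. Put $E_k=\operatorname{span}\{e_1,\dots,e_k\}$ and $E_0=\{0\}$.

The coordinate of $\sum_ic_i\phi(x_i)$ on an edge is the sum of the $c_i$ below that edge. On the root it is the sum of all the $c_i$. By minimality of the tree, the two sides of an edge are at least its length apart. So (K2), applied to each output, gives

$$\Big\|\sum_kq_ke_k\Big\|\ge\Lambda^{-1}\max_k\sqrt{h_k}\,|q_k|,\qquad \Lambda=(2N)^{C_0}\ge1, \tag{7}$$

for a sufficiently large $C_0=C_0(D,b)$.

Call $a=\phi(z)\otimes v$ a *probe* if $\|z\|\le1$ and $\|v\|_\infty\le1$. All members of $\mathcal A$ are probes. By (K1), we may also assume that $|\langle a,e_l\rangle|\le\Lambda h_l$ for every probe. Together with Eq. 7, this gives

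$$|\langle a,g\rangle|\le n\Lambda^2\sqrt{h_k}\qquad\text{for every probe }a\text{ and every unit vector }g\in E_k. \tag{8}$$

**Step 3: A finite family of subspaces.** Put $H_k=2^{2^{n-k}-1}$. Then

$$H_n=1,\qquad H_{k-1}=2H_k^2,\qquad \prod_{l>k}2H_l=H_k.$$

The *level* of a nonzero vector is the index of its last nonzero coordinate. A vector of level $k$ is *admissible* if its coordinates are integers of absolute value at most $H_k$.

Let $\mathcal F$ be the finite family of subspaces spanned by admissible vectors of distinct levels. It contains $\{0\}$ and $E$. For $F\in\mathcal F$, let $Z(F)$ be the set of levels of its nonzero vectors, which is also the set of levels of its generators. Then $F\cap E_k\in\mathcal F$, and $Z(F\cap E_k)=Z(F)\cap[k]$.

**Lemma 2.** *Let $F\in\mathcal F$ and $a\in\mathcal A\setminus F$. Then $F+\mathbb Ra\in\mathcal F$. Its set of levels is $Z(F)\cup\{k\}$ for some $k\notin Z(F)$, and*

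$$\operatorname{dist}(a,F)\ge\frac{\sqrt{h_k}}{\Lambda H_k}.$$

*Proof.* Let $g^l$ be the generator of $F$ of level $l$. Start with the admissible vector $g=a$. While the level $l$ of $g$ lies in $Z(F)$, replace $g$ by $g^l_l\,g-g_l\,g^l$. The new vector lies outside $F$, has smaller level, and has coordinates bounded by $2H_l^2=H_{l-1}$. It is therefore admissible. The process ends at a level $k\notin Z(F)$, with $F+\mathbb Rg=F+\mathbb Ra$.

Let $\pi_l$ be the $l$-th coordinate functional. Start with $\psi=\pi_k$, which vanishes on the generators of level below $k$ but not on $g$. For each $l\in Z(F)$ with $l>k$, in increasing order, replace $\psi$ by $g^l_l\,\psi-\psi(g^l)\pi_l$. The new functional vanishes on $g^l$ and on all earlier generators, and it is still nonzero on $g$. The $\ell^1$ norm of its coefficients grows by a factor of at most $2H_l$.

The final $\psi$ has integer coefficients, involves only coordinates $l\ge k$, and has $\ell^1$ norm at most $H_k$. It vanishes on $F$, and $\psi(a)$ is a nonzero integer. So every $q\in a+F$ satisfies $\max_{l\ge k}|q_l|\ge1/H_k$. Now apply Eq. 7. ∎

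**Step 4: The Lyapunov function.** Put $\Gamma_k=3n^3\Lambda^3H_k$, and define $B_k=\Gamma_k\prod_{l>k}B_l$ downward from $k=n$. For $Z\subseteq[n]$, let

$$R(Z)=\alpha\prod_{l\in Z}B_l,\qquad r_k(Z)=\alpha B_k\prod_{l\in Z,\ l<k}B_l,\qquad c(Z)=\sum_{k\in Z}\frac{r_k(Z)^2}{h_k}.$$

All three are nondecreasing in $Z$, and $r_k(Z)$ depends only on $Z\cap[k-1]$. Moreover,

$$r_k(Z)\le R(Z)\ \text{ if }k\in Z,\qquad r_k(Z)\ge\Gamma_kR(Z)\ \text{ if }k\notin Z. \tag{9}$$

With $\Pi_F$ denoting orthogonal projection, define

$$V_F(w)=\|w-\Pi_Fw\|^2+c(Z(F)),\qquad V(w)=\max_{F\in\mathcal F}V_F(w).$$

Suppose that $F$ attains this maximum at $w$, and write $Z=Z(F)$. We make two comparisons.

First, for $k\in Z$, choose a unit vector $\nu_k\in F\cap E_k$ orthogonal to $F\cap E_{k-1}$. These vectors form an orthonormal basis of $F$. The inequality $V_F(w)\ge V_{F\cap E_{k-1}}(w)$ and Eq. 9 give

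$$\langle\nu_k,w\rangle^2\le\sum_{l\in Z,\ l\ge k}\frac{r_l(Z)^2}{h_l}\le\frac{nR(Z)^2}{h_k}.$$

Expand $\Pi_Fw$ in this basis and apply Eq. 8. The scales cancel, leaving

$$|\langle a,\Pi_Fw\rangle|\le n^3\Lambda^2R(Z)\qquad\text{for every probe }a. \tag{10}$$

Second, let $a\in\mathcal A\setminus F$, with $k$ as in Lemma 2. The inequality $V_F(w)\ge V_{F+\mathbb Ra}(w)$ gives

$$\frac{\langle a,w-\Pi_Fw\rangle^2}{\operatorname{dist}(a,F)^2}\ge c(Z\cup\{k\})-c(Z)\ge\frac{r_k(Z)^2}{h_k}.$$

By Lemma 2 and Eqs. 9 and 10,

$$|\langle a,w-\Pi_Fw\rangle|\ge3n^3\Lambda^2R(Z)\ge|\langle a,\Pi_Fw\rangle|+2\alpha.$$

Consequently

$$\big(\langle a,w\rangle+\zeta_a\big)\,\langle a,w-\Pi_Fw\rangle\ge0. \tag{11}$$

Eq. 11 also holds for $a\in\mathcal A\cap F$, since its second factor is then zero.

**Step 5: Conclusion.** By Eqs. 6 and 11, $\frac{d}{dt}V_F(w_t)\le0$ whenever $F$ attains the maximum at $w_t$. The function $V(w_t)$ is a maximum of finitely many absolutely continuous functions. At almost every time, its derivative equals that of each function attaining the maximum. Hence

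$$V(w_t)\le V(0)=c([n]).$$

Since $V_E\equiv c([n])$, the whole space $E$ attains the maximum at every time. Apply Eq. 10 with $F=E$ and $a=\phi(z)\otimes v$, for unit vectors $v$. This gives

$$\|\hat f_T(z)-f_T(z)\|\le\alpha+\alpha\,n^3\Lambda^2\prod_{k=1}^nB_k.$$

The products $\mathcal B_k=\prod_{l\ge k}B_l$ satisfy $\mathcal B_k=\Gamma_k\mathcal B_{k+1}^2$, with $\mathcal B_{n+1}=1$. Therefore

$$\log_2\mathcal B_1=\sum_{k=1}^n2^{k-1}\log_2\Gamma_k\le n2^{n-1}+2^n\log_2(3n^3\Lambda^3)=O(n2^n).\qquad∎$$

### A.3 Proof of Proposition 1

**Part (i).** We work with functions satisfying $u(0)=0$, and put $\tilde P_S=P_{\{0\}}P_S$. Given nodes $0<p_1<\dots<p_m=1$ and a real *source* $\sigma$, define the auxiliary *feed* operations

$$(L_ku)(p)=u(p)-\big(u(p_k)-\sigma\big)\min(p/p_k,1).$$

A *pump* is a finite sequence of feeds and of operations $\tilde P_S$ with $S\subseteq\{0,p_1,\dots,p_m\}$. It must begin with the reset $\tilde P_{\{0,p_1,\dots,p_m\}}$.

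The reset makes all node values zero. So the final node values equal $\sigma$ times a fixed vector, whatever the initial function was. The *gain* is the number $\gamma$ such that finally $u(1)=\gamma\sigma$.

With nodes $\epsilon$ and $1$, the sequence "reset, $L_2$, $L_1$" has gain $2-\epsilon$. We now show that one more node nearly squares the gain. Fix a pump of gain $\gamma$, and let $0<\epsilon<p_1$.

*Storing the output at $\epsilon$.* Every operation of the pump adds a function that is linear on $[0,p_1]$ and vanishes at $0$. It therefore preserves

$$\chi=u(\epsilon)-\epsilon\,u(p_1)/p_1.$$

Run the pump once, so that $u(1)=\gamma\sigma$. Then apply $\tilde P_{\{\epsilon,1\}}$. This leaves $u(\epsilon)$ unchanged and subtracts $(\gamma\sigma-u(\epsilon))\frac{p_1-\epsilon}{1-\epsilon}$ from $u(p_1)$. Now run the pump again, which restores the old node values and preserves $\chi$. The net effect of these last two steps is

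$$u(\epsilon)\longmapsto u(\epsilon)+\tau\big(\gamma\sigma-u(\epsilon)\big),\qquad \tau=\frac{\epsilon(p_1-\epsilon)}{p_1(1-\epsilon)}\in(0,1).$$

Repeating them brings $u(\epsilon)$ arbitrarily close to $\gamma\sigma$.

*Using $u(\epsilon)$ as the source.* Let $\mathcal W_\epsilon$ be the sequence obtained from the pump by replacing each $L_k$ with $\tilde P_{\{\epsilon,p_k\}}$. It acts linearly on the vector $(u(\epsilon),u(p_1),\dots,u(p_m))$.

As $\epsilon\to0$, each of its operations converges to a map that fixes the first entry. On the other entries, the limit is the original operation with source $u(\epsilon)$. The length of the sequence does not depend on $\epsilon$. Hence

$$(\mathcal W_\epsilon u)(1)=\gamma\,u(\epsilon)+o(1), \tag{12}$$

uniformly over bounded vectors of initial values.

*Squaring.* Form a pump on the nodes $\epsilon,p_1,\dots,p_m$ as follows: reset, store the output at $\epsilon$, and apply $\mathcal W_\epsilon$. After the storing phase, the old node values do not depend on $\epsilon$. Choose $\epsilon$ small, and then the number of repetitions large. By Eq. 12, the new gain is arbitrarily close to $\gamma^2$.

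By induction, the supremum of the gains with $m\ge2$ nodes is at least $2^{2^{m-2}}$. Take $m=N-2$ and a pump of gain greater than $G$. Let $u$ equal $1$ at $\epsilon$ and vanish at $0,p_1,\dots,p_m$. By Eq. 12, $(\mathcal W_\epsilon u)(1)>G$ for small $\epsilon$. Finally, $\mathcal W_\epsilon$ is a product of operators $P_S$ on these $N$ points.

**Part (ii).** Let $p_0=0$ and $p_k=\epsilon^{2r+1-k}$ for $1\le k\le2r+1$. Write $u_k=u(p_k)$. For $i<k$, as $\epsilon\to0$, the operator $P_{\{p_i,p_k\}}$ converges to the following map. It subtracts $u_k-u_i$ from every $u_l$ with $l\ge k$, and then subtracts the constant $u_i$ from all entries. We compute with these limits.

Start from $u_0=-1$ and $u_l=1$ for $l\ge1$. Suppose that $u_l=u_j$ for all $l\ge j$, and that $u_j-u_i=\delta$ for some $i<j$. Initially this holds with $(i,j,\delta)=(0,1,2)$.

Apply the sets $\{p_i,p_{j+2}\}$ and then $\{p_i,p_{j+1}\}$. Afterwards $u_i=0$, $u_j=\delta$, and $u_l=-\delta$ for $l\ge j+2$. The hypothesis now holds with $(j,j+2,-2\delta)$. After $r$ rounds we have $|u(1)|=2^r$, so a sufficiently small $\epsilon$ proves the claim. ∎

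### A.4 Proof of Theorem 2

**Linearization.** For $\Delta f=\alpha\Delta$, the derivative $u_t=\partial_\alpha\hat f_t|_{\alpha=0}$ solves

$$\partial_tu_t=-\sum_id_i(t)\,u_t(x_i)\,\Theta(\cdot,x_i),\qquad u_0=\Delta,\qquad d_i=\omega_i\,\ell''(f_t(x_i);y_i). \tag{13}$$

It suffices to obtain $|u_T|>G$ at the points in question. For a finite set $S$ of inputs, let $Q_Su$ be $u$ minus its kernel interpolant on $S$.

**Lemma 3.** *Consider Eq. 13 for any bounded positive semidefinite kernel $\Theta$. Suppose that on $[t_0,t_1]$ the coefficients $d_i\ge0$ vanish outside $S$, and that the Gram matrix of $S$ is at least $\mu I$ with $\mu>0$. Then*

$$\|u_{t_1}-Q_Su_{t_0}\|_\infty\le\sqrt{\frac{|S|\sup_x\Theta(x,x)}{\mu}}\ \exp\Big(-\mu\int_{t_0}^{t_1}\min_{x_i\in S}d_i\,dt\Big)\,\|u_{t_0}\|_\infty.$$

*Proof.* The function $Q_Su_t$ is constant in time. In the kernel's Hilbert norm, the interpolant $v_t=u_t-Q_Su_t$ satisfies

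$$\mu\|v_t\|^2\le\sum_{x_i\in S}u_t(x_i)^2,\qquad \frac{d}{dt}\|v_t\|^2=-2\sum_{x_i\in S}d_i\,u_t(x_i)^2.$$

Integrate, and use $|v(x)|\le\sqrt{\Theta(x,x)}\,\|v\|$. ∎

**From the interval to the network.** Identify $p\in[0,1]$ with $(\varrho p,0,\dots,0)$. Let $c_s$ be the coefficients of the kernel interpolant on $S$. Put $\gamma_s=\lambda\varrho c_s$ and $\gamma_*=\Theta(0,0)\sum_sc_s$. By (K3), the interpolant equals

$$\gamma_*-\sum_{s\in S}\gamma_s\big(|p-s|+O(\varrho)\big),\qquad\text{where}\quad\sum_s\gamma_s=\frac{\lambda\varrho\,\gamma_*}{\Theta(0,0)}.$$

At $\varrho=0$, the interpolation conditions and this constraint form a nonsingular linear system, whose solution represents $I_Su$. So $Q_S\to P_S$ on any fixed finite set of points containing $S$, as $\varrho\to0$.

Take the sets and the function from Proposition 1. We use part (i) for cases (a) and (b), and part (ii) for case (c). Fix a sufficiently small $\varrho<\frac12\min(\rho,b)$. Extend the function to a continuous $\Delta$ that depends only on the first coordinate and satisfies $|\Delta|\le1$. For $z=(\varrho,0,\dots,0)$ we then have

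$$|(Q_{S_J}\cdots Q_{S_1}\Delta)(z)|>G. \tag{14}$$

Call the points of $\bigcup_jS_j$ *sites*. The point $z$ is one of them.

**Case (a).** Use the $N$ sites as inputs. Then $f_t\equiv0$, and $\ell''(0)>0$. Train on $S_1,\dots,S_J$ in turn, each for time $W$. By Lemma 3, $u_T\to Q_{S_J}\cdots Q_{S_1}\Delta$ uniformly as $W\to\infty$. Eq. 14 finishes the proof.

**Mirror pairs.** In the remaining cases, the inputs come in pairs $x_i^\pm$ with labels $\pm1$. Each pair is obtained from a site by setting its second coordinate to plus or minus a positive *height* of order $h$. We take $f_0$ odd in that coordinate.

For a loss $\varphi(yf)$, symmetry keeps $f_t$ odd. The margins $s_i=f_t(x_i^+)=-f_t(x_i^-)$ then satisfy

$$\dot s=Mg,\qquad g_k=-\varphi'(s_k),\qquad M_{ik}=\frac{\Theta(x_i^+,x_k^+)-\Theta(x_i^+,x_k^-)}{N}. \tag{15}$$

By (K4) and (K1), $0<M_{ik}\le C_1h$ for small $h$, with $C_1$ independent of $h$. In Eq. 13, both members of pair $i$ have coefficient $\varphi''(s_i)/N$.

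**Case (b).** Use $m=N/2$ sites, each with one pair of height $h$. By Lemma 3 and Eq. 14, we can fix $T$ and smooth functions $\kappa_i:[0,T]\to[0,1]$, vanishing near both endpoints, such that Eq. 13 on the sites with coefficients $2\kappa_i/N$ gives $|u_T(z)|>G$.

We construct the trajectory first and the loss afterwards. Solve the linear system

$$\dot g=-\operatorname{diag}(\kappa)Mg,\qquad\dot s=Mg,\qquad g_i(0)=1-\frac{i}{2m},\qquad s_i(0)=\frac im.$$

On $[0,T]$, both $g$ and $s$ move by $O(h)$. For small $h$, therefore, $g$ stays positive, each $s_i$ has positive derivative, and the ranges of the $s_i$ are disjoint.

On these ranges define $-\varphi'(s_i(t))=g_i(t)$. Then $\varphi''(s_i(t))=\kappa_i(t)$. Between consecutive ranges, $-\varphi'$ must fall by $1/(2m)+O(h)$ over a length $1/m+O(h)$. This can be done smoothly with $0\le\varphi''\le1$. Continue $\varphi'$ as a constant on the left, and let it rise smoothly to zero on the right with the same bound on $\varphi''$. Normalize $\varphi$ to vanish at $+\infty$.

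Choose an odd $f_0$ with $|f_0|\le1$ and margins $s_i(0)$. By Eq. 15, the constructed trajectory is the full-batch training trajectory. As $h\to0$, the solution of Eq. 13 converges uniformly to the solution on the sites with coefficients $2\kappa_i/N$. So for small $h$ we have $|u_T|>G$ both at $z$ and at the adjacent training inputs.

**Case (c).** Let $N=8r$ and $J=2r$. For each $j\le J$ and each of the two sites in $S_j$, introduce a pair of height $jh$. Call these two pairs *group $j$*. This gives $N$ distinct inputs.

Put $T=JW$. Assign to group $j$ the window $[(j-1)W,jW]$, and let $t_j$ be its midpoint.

We choose the initial margins so that $s_i(t_j)=0$ for every pair $i$ in group $j=j(i)$. To do so, consider the map

$$s(0)\longmapsto\Big(-\int_0^{t_{j(i)}}\dot s_i\,dt\Big)_i.$$

It is continuous, and its range is bounded because $0<g_i<1$. Brouwer's theorem gives a fixed point, which is the required choice.

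At all times $0<\dot s_i\le C_2h$, with $C_2$ independent of $h$ and $W$. Until time $t_J$, the last group has $g_i\ge1/2$. Until that time, every margin therefore increases at rate at least $\mu_h=\frac12\min_{i,k}M_{ik}>0$. Two estimates follow.

- Outside its own window, each pair has $|s_i|\ge\mu_hW/2$. Since $\varphi''(s)\le e^{-|s|}$, the integral of its coefficient over those times is at most $Te^{-\mu_hW/2}$. For fixed $h$, this tends to zero as $W\to\infty$.
- Both pairs of group $j$ have $|s_i|\le1$ when $|t-t_j|\le1/(C_2h)$. For large $W$, the integral over the window of the smaller of their coefficients is thus at least $c_3/h$. Here $c_3>0$ is independent of $h$ and $W$.

Since $\Delta$ is even in the second coordinate, so is $u_t$. We may therefore write Eq. 13 on the points $x_i^+$ alone, with doubled coefficients and the kernel

$$\bar\Theta(x,x')=\tfrac12\big(\Theta(x,x')+\Theta(x,\mathsf Rx')\big).$$

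Here $\mathsf R$ reflects the second coordinate. This kernel has the feature map $\frac12(\phi(x)+\phi(\mathsf Rx))$. As $h\to0$, its Gram matrix on group $j$ converges to the invertible Gram matrix of $\Theta$ on $S_j$.

First set each coefficient to zero outside its own window. By Lemma 3, all solution operators of this truncated equation are bounded, independently of $W$ and of small $h$. Moreover, window $j$ subtracts the $\bar\Theta$-interpolant on group $j$, up to an error $O(e^{-c_4/h})$ with $c_4>0$. So the truncated solution at time $T$ converges uniformly to $Q_{S_J}\cdots Q_{S_1}\Delta$ as $h\to0$, and does so uniformly over $W\ge2/(C_2h)$.

By Eq. 14, we can fix $h$ so that this solution exceeds some $G'>G$ in absolute value, both at $z$ and at an adjacent training input. The discarded coefficients have integrals tending to zero as $W\to\infty$. By variation of constants and Grönwall's inequality, restoring them changes $u_T$ by $o(1)$. Thus $|u_T|>G$ at both points for large $W$.

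It remains to check the final losses. Every group before the last has $s_i(T)\ge\mu_hW/2$. The last group satisfies $\dot s_i\ge M_{ii}/(1+e^{s_i})$ for a time $W/2$ after crossing zero. So all final margins tend to infinity with $W$, and the training loss of $f_T$ tends to zero. Once $W$ is fixed, continuity in $\alpha$ makes the training loss of $\hat f_T$ small as well. ∎
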